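# On Estimation in Latent Variable Models with a Biased Posterior Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for latent variable models draw the latent variables from an approximate posterior. To reach squared gradient norm $\epsilon$, the method of Fang and Li (2021) uses $O(\epsilon^{-5/2})$ draws with total variation error $\delta=O(\epsilon^{1/2})$. Later complexity bounds also require the bias to vanish. We determine how accurate the sampler has to be, for $n$ i.i.d. observations from a smooth, correctly specified model that can be simulated, with a compact convex parameter set. Suppose that the complete-data score is bounded by $G$, and that the Kullback–Leibler divergence grows quadratically, with constant $\mu$, around finitely many interior minimizers. If $\rho=2G\delta/\sqrt\mu<1$, then $(4+o(1))G^2/\{(1-\rho)^2\epsilon\}$ draws suffice as $\epsilon\to0$ and $n\epsilon\to\infty$. In the worst case this is optimal up to an absolute constant, and for $\rho>1$ no number of draws suffices. Without the growth condition, $\delta=O(\epsilon^{1/4})$ and $\epsilon^{-1-o(1)}$ draws suffice for $\epsilon\gtrsim1/n$, and the exponent $1/4$ is optimal. Unbounded scores with finite moments are handled by clipping. Under strong concavity our procedure is a gradient method followed by one Newton step. Otherwise it includes a search whose arithmetic cost is exponential in the dimension.

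## 1. Introduction

Factor models, latent class models and mixtures explain a response through a variable that is never recorded. Their likelihood is an integral over that variable. Gradient methods avoid the integral by writing the score as a posterior mean, but the posterior can seldom be sampled exactly. In practice one uses a short Markov chain or a variational approximation, and the resulting gradient is biased.

Fang and Li (2021) analyze a variance-reduced method in this setting. Let $F$ be the average negative log-likelihood of $n$ observations. Assuming a strictly concave population log-likelihood, their Theorem 1 and Corollary 1 give $\mathbb E\|\nabla F\|^2\le\epsilon$ at cost $O(n^\alpha/\epsilon)$ for $\epsilon\gtrsim n^{-2\alpha/3}$. The best choice of $\alpha$ gives $O(\epsilon^{-5/2})$. Their sampler must have total variation error $\delta=O(n_1^{-1/2})$, where the batch size satisfies $n\ge n_1\gtrsim1/\epsilon$. Thus $\delta=O(\epsilon^{1/2})$. The same requirement appears throughout the theory of biased stochastic approximation, whose bounds contain an error floor of order $\delta^2$.

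In this paper we lower the cost and replace that floor by the optimal one. We assume that the data are i.i.d. from a smooth model on a compact convex parameter set, and that we can simulate from the model. For complete-data scores bounded by $G$, the results are as follows.

1. **A fixed sampler suffices for regular models.** Suppose that the Kullback–Leibler divergence has quadratic growth with constant $\mu$, and that $\delta<\sqrt\mu/(2G)$. Then $N$ draws give $\mathbb E\|\nabla F\|^2=O(1/N+\delta^2/n+n^{-6/5})$, with an explicit leading constant (Theorem 1).
2. **In general the floor is $\delta^4$.** With no growth or concavity condition, $N\le n^2$ draws give $O(N^{-1+\gamma}+1/n+\delta^4)$ for any fixed $\gamma>0$ (Theorem 2).
3. **These bounds are sharp.** The threshold $\sqrt\mu/(2G)$, the order of the cost near it, and the terms $1/N$, $\delta^2/n$ and $\delta^4$ cannot be improved in the worst case (Theorem 3).

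The algorithms run the sampler on both real and simulated observations and subtract the results. This device comes from indirect inference. Our contribution is the global finite-sample analysis for an arbitrary sampler, the exact threshold, and the matching lower bounds.

Section 2 fixes the setting. Section 3 presents the algorithms and relates them to earlier work. Section 4 states the theory, and Section 5 concludes. All proofs are in the appendix.

## 2. Preliminaries

### 2.1. Notation and Setting

The latent variable $Z$ has prior $p(z)$. Given $Z=z$, the response has density $f_\theta(y|z)$, where $\theta\in\mathcal B\subset\mathbb R^p$. The marginal density is $f_\theta(y)$, the marginal law is $P_\theta$, and the posterior is $p_\theta(z|y)$. We write $P_*$ for the law of the data, $P_n$ for their empirical law, and $Pg=\int g\,dP$. Define

$$F(\theta)=-P_n\log f_\theta,\qquad K(\theta)=\mathrm{KL}(P_*\|P_\theta),$$

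$$s_\theta(y)=\nabla\log f_\theta(y),\qquad S_\theta(y,z)=\nabla\log f_\theta(y|z).$$

We set $S_\theta=0$ where the density vanishes. Fisher's identity states that $s_\theta(y)=\int S_\theta(y,z)p_\theta(z|y)\,dz$. Norms are Euclidean or operator norms, $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$, and $\Pi$ is the projection onto $\mathcal B$. Expectations cover both the data and the algorithm.

**The sampler.** A *draw* at $(\theta,y)$ returns an independent sample from a fixed Markov kernel $q_\theta(\cdot|y)$. We do not know its density, and we assume no continuity in $\theta$. We say that the sampler has error $\delta$ if

$$\sup_{\theta,\theta'\in\mathcal B}\int \mathrm{TV}\big(q_\theta(\cdot|y),p_\theta(\cdot|y)\big)^2\,dP_{\theta'}(y)\le\delta^2 ,$$

where $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. A total variation bound that holds for every $y$ is a special case.

Fix $G>0$, and let $\bar S_\theta$ be the projection of $S_\theta$ onto the ball of radius $G$. We write $U_\theta(y)=\bar S_\theta(y,z)$ for a fresh draw $z\sim q_\theta(\cdot|y)$. Its mean is $u_\theta(y)$, and its bias is $b_\theta=u_\theta-s_\theta$. By Minkowski's inequality,

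$$P_{\theta'}\|b_\theta\|^2\le\beta^2\quad\text{for all }\theta,\theta'\in\mathcal B,\qquad \beta:=2G\delta+\zeta, \tag{1}$$

where $\zeta$ is the clipping error,

$$\zeta^2=\sup_{\theta,\theta'\in\mathcal B}P_{\theta'}\Big\|\int(S_\theta-\bar S_\theta)\,p_\theta(z|y)\,dz\Big\|^2 .$$

If $\|S_\theta\|\le G$ everywhere, then $\zeta=0$ and $\beta=2G\delta$.

### 2.2. Examples

**Latent Class Models.** Suppose that $y$ and $z$ take finitely many values and that the response probabilities are positive and smooth in $\theta$. Then the score is bounded on $\mathcal B$. Exact posterior computation with binary attributes involves exponentially many classes, whereas simulating a response is cheap.

**Latent Factor Models.** In logistic item factor analysis, $z$ is Gaussian and $\|S_\theta(y,z)\|\le C(1+\|z\|)$. The score is unbounded. However, the posterior is at most a constant times the prior, so all its moments are finite and clipping applies.

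Label and sign symmetries usually make the population log-likelihood of these models non-concave. Our assumptions allow such symmetries.

## 3. Algorithms

Given an observation $y$, we simulate $y'\sim P_\theta$ and form the centered gradient $U_\theta(y')-U_\theta(y)$. Since $P_\theta s_\theta=0$, its mean under $y\sim P_*$ is

$$(P_\theta-P_*)u_\theta=\nabla K(\theta)+(P_\theta-P_*)b_\theta . \tag{2}$$

The last term is at most $\beta\sqrt{2K(\theta)}$ in norm (Lemma 1). The bias of the sampler is therefore multiplied by the current lack of fit.

---

**Algorithm 1** Centered Stochastic Gradient Algorithm

**Input:** observations $y_1,\dots,y_n$ and a budget of $N$ draws.

Set $m=\lfloor\min(N,n)^{2/3}\rfloor$ and $M=\lfloor N/2\rfloor-m$.

**Pilot.** Use one of the following options.

- *Option I.* Choose $\theta_1\in\mathcal B$ and $\lambda>0$. For $t=1,\dots,m$, simulate $y_t'\sim P_{\theta_t}$ and set
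$$v_t=U_{\theta_t}(y_t')-U_{\theta_t}(y_t),\qquad\theta_{t+1}=\Pi\big(\theta_t-v_t/(\lambda t)\big).$$
Let $a=\theta_{m+1}$.
- *Option II.* Let $a$ be the output of Algorithm 2 on $y_1,\dots,y_m$, with budget $m$ and $\gamma=1/10$.

**Refinement.** For $j=1,\dots,M$, independently:

- Pick $i_j$ uniformly from $\{m+1,\dots,n\}$ and draw $U_j=U_a(y_{i_j})$.
- Simulate a pair $(y_j',z_j')$ from the joint model at $a$ and draw $U_j'=U_a(y_j')$.

Compute
$$\hat g=\frac1M\sum_j(U_j-U_j'),\qquad \hat J=\frac1M\sum_jU_j'\,S_a(y_j',z_j')^T .$$

**Output:** $\hat\theta=\Pi(a+\hat J^{-1}\hat g)$, or $a$ if $\hat J$ is singular.

---

**Algorithm 2** Score Matching on a Grid

**Input:** observations $y_1,\dots,y_n$, a budget $N$, and $\gamma\in(0,1)$.

1. Set $h=N^{-\gamma/(4p)}$ and $k=\lceil2p/\gamma\rceil$. Take the nodes $a_1,\dots,a_H$ and interpolation weights $\pi_l(\theta)$ of Lemma 2. Set $M=\lfloor N/\{H(H+1)\}\rfloor$.
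2. For each $j$, let $\hat u_{j0}$ be the average of $M$ draws $U_{a_j}(y)$, each with a fresh $y\sim P_n$.
3. For each $j,l\ge1$, let $\hat u_{jl}$ be the average of $M$ draws $U_{a_j}(y')$, each with a fresh $y'\sim P_{a_l}$.

**Output:** a minimizer $\hat\theta$, over a finite $N^{-1/2}$-net of $\mathcal B$, of
$$\Psi(\theta)=\max_j\Big\|\sum_l\pi_l(\theta)\hat u_{jl}-\hat u_{j0}\Big\| .$$

---

If $N$ or $n$ is so small that a batch is empty, the algorithms return an arbitrary point of $\mathcal B$. We note three features.

1. Each algorithm makes at most $N$ draws, together with $O(N)$ simulations and score evaluations.
2. The refinement keeps the sampler at the single point $a$. The map $\theta\mapsto P_\theta u_a$ is smooth even when the sampler is discontinuous in $\theta$, and $\hat J$ is unbiased for its Jacobian at $a$.
3. With Option I, the arithmetic cost is $O(Np^2+p^3)$ plus the projections. The search in Algorithm 2 makes no calls to the model or the sampler, but it visits $O(N^{p/2})$ points.

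**Connections to variance-reduced methods**

SPIDER-EM (Fort et al., 2020) uses $O(n+\sqrt n/\epsilon)$ exact posterior expectations. Its Monte Carlo version (Fort and Moulines, 2023) uses $O(\sqrt n/\epsilon^2)$ draws and drives the bias to zero. With unbiased scores and strong convexity, the rate $1/\epsilon$ is classical (Polyak and Juditsky, 1992). Frazier et al. (2026) and Lee et al. (2026) develop such methods for limited dependent variable models. Coupled chains can remove the bias (Jacob et al., 2020), but they need a chain that converges to the exact posterior.

**Connections to biased stochastic approximation**

With a persistent bias, the bounds of Karimi et al. (2019), Ajalloeian and Stich (2020) and Dieuleveut et al. (2023) have a floor of the order of the squared bias. Shyam and Bullins (2026) study the limits of general biased oracles. The floor is real for an uncentered method: if $b_\theta$ is a constant vector $b$, every zero of $P_nu_\theta$ has $\|\nabla F\|=\|b\|$. Kristensen and Salanié (2017) describe the corresponding first-order effect on approximate estimators. We avoid the floor by simulating from the model, which a general gradient oracle does not allow.

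**Connections to indirect inference**

Centering an approximate estimating function by simulation goes back to McFadden (1989), Gouriéroux et al. (1993), Kuk (1995) and Gallant and Tauchen (1996). Czellar et al. (2022) apply it to approximate scores, Balke et al. (2026) to variational estimators, and Jiang et al. (2025, 2026) to learned scores. These works already show that centering can remove or reduce approximation bias. The refinement is a one-step estimator in the sense of Le Cam (van der Vaart, 1998, Section 5.7).

The closest finite-sample analysis is that of contrastive divergence in fully observed exponential families by Glaser et al. (2024). There, too, a bias that shrinks near the truth is absorbed by strong convexity, and Option I follows that pattern. To our knowledge, the threshold, the $\delta^4$ floor and the lower bounds below are new.

**Comparison with Classical Methods**

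The table assumes bounded scores and $\epsilon\gtrsim1/n$. The last two rows also use correct specification and simulation.

| Method | Population log-likelihood | Sampler error | Draws |
|---|---|---|---|
| Fang and Li (2021) | strictly concave | $O(\epsilon^{1/2})$ | $O(\epsilon^{-5/2})$ |
| Biased stochastic gradient | smooth | $O(\epsilon^{1/2})$ | $O(\epsilon^{-2})$ |
| Biased stochastic gradient | strongly concave | $O(\epsilon^{1/2})$ | $O(\epsilon^{-1})$ |
| Theorem 1 | quadratic growth | any $\delta<\sqrt\mu/(2G)$ | $O(\epsilon^{-1})$ |
| Theorem 2 | smooth | $O(\epsilon^{1/4})$ | $\epsilon^{-1-o(1)}$ |

## 4. Theoretical Analysis

We use the following assumptions.

**A1** The observations are i.i.d. from $P_*=P_{\theta^*}$ with $\theta^*\in\mathcal B$. The support of $f_\theta(y|z)$ does not depend on $\theta$.

**A2** $\mathcal B$ is compact and convex, with nonempty interior and diameter $D$.

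**A3** The function $\log f_\theta(y)$ is smooth in $\theta$, and Fisher's identity holds. For each $k$ there is a function $\ell_k(y)$ such that, for all $\theta\in\mathcal B$,
$$\max_{1\le j\le k}\|\nabla^j\log f_\theta(y)\|\le\ell_k(y),\qquad\int\|S_\theta(y,z)\|^kp_\theta(z|y)\,dz\le\ell_k(y).$$
Every moment of $\ell_k$ under $P_\theta$ is bounded over $\theta\in\mathcal B$.

**A4** The set $\Theta^*=\{\theta\in\mathcal B:P_\theta=P_*\}$ is finite and lies in the interior of $\mathcal B$. For some $\mu>0$, we have $K(\theta)\ge\frac\mu2\operatorname{dist}(\theta,\Theta^*)^2$ on $\mathcal B$.

**A4⁺** The point $\theta^*$ is interior, and $K$ is $\mu$-strongly convex on $\mathcal B$.

A1–A3 are quantitative versions of the first three assumptions of Fang and Li (2021), with convexity of $\mathcal B$ and moment bounds added. The examples of Section 2.2 satisfy A3. Since $\|S_\theta-\bar S_\theta\|\le\|S_\theta\|^{k+1}/G^k$, A3 gives $\zeta=O(G^{-k})$ for every $k$.

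A4⁺ implies A4. By compactness, A4 holds for some $\mu$ whenever $\Theta^*$ is finite and interior and the Fisher information is nonsingular on $\Theta^*$.

### 4.1. Regular Case

Define $\rho=\beta/\sqrt\mu$.

**Theorem 1** *Assume A1–A4 and $\rho<1$. Run Algorithm 1 with Option II. If A4⁺ holds, Option I with $0<\lambda\le(1-\rho)\mu$ may be used instead. Then, for all $N$ and $n$,*

$$\big(\mathbb E\|\nabla F(\hat\theta)\|^2\big)^{1/2}\le\frac1{1-\rho}\sqrt{\frac{4G^2}N+\frac{\beta^2}n}+C\min(N,n)^{-3/5}.$$

*The constant $C$ depends only on the model, $G$, $\lambda$ and a lower bound on $1-\rho$.*

The leading term contains neither the dimension nor a condition number. For bounded scores, the condition $\rho<1$ reads $\delta<\sqrt\mu/(2G)$. For unbounded scores, first choose $G$ so that $\zeta\le\sqrt\mu/2$, and then any $\delta<\sqrt\mu/(4G)$ will do. In both cases the permitted error is independent of $n$ and $\epsilon$.

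**Corollary 1** *In the setting of Theorem 1, there is a constant $C_1$ such that $N=\lceil C_1/\epsilon\rceil$ draws give $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon$ whenever $C_1(\beta^2/n+n^{-6/5})\le\epsilon\le1$. If $\epsilon\to0$ and $n\epsilon\to\infty$, it suffices to take*
$$N=(4+o(1))\frac{G^2}{(1-\rho)^2\epsilon}.$$

The refined estimator of Fang and Li (2021, Theorem 2) has variance above the Cramér–Rao bound. As in the method of simulated moments, ours is efficient when the sampler improves at any rate.

**Corollary 2** *In the setting of Theorem 1, suppose that $\|S_\theta\|\le G$ and $\Theta^*=\{\theta^*\}$. If $n\to\infty$, $N/n\to\infty$ and $\delta\to0$, then $\sqrt n(\hat\theta-\theta^*)$ converges in law to $\mathcal N(0,I^{-1})$, where $I$ is the Fisher information at $\theta^*$.*

### 4.2. General Case

Strict concavity allows a singular Fisher information, so it does not imply A4. The next theorem needs neither condition.

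**Theorem 2** *Assume A1–A3, and let $\gamma\in(0,1)$ and $N\le n^2$. The output of Algorithm 2 satisfies*

$$\mathbb E\|\nabla F(\hat\theta)\|^2+\mathbb E\,K(\hat\theta)^2\le C\Big\{(1+G^2)N^{-1+\gamma}+\frac1n+\beta^4\Big\},$$

*where $C$ depends only on the model and $\gamma$.*

The bound on $K$ shows that the output is also close to globally optimal.

**Corollary 3** *Assume A1–A3 and $\|S_\theta\|\le G$, and let $\gamma\in(0,1/2]$. There is a constant $C_2$ such that $O(\epsilon^{-1/(1-\gamma)})$ draws give $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon$ whenever $C_2(\delta^4+1/n)\le\epsilon\le1$.*

For unbounded scores, take $G$ to be a small power of $1/\epsilon$. The exponents in the cost and in the requirement $\delta=O(\epsilon^{1/4})$ then worsen by an arbitrarily small amount.

Fang and Li state their guarantee conditionally on the data, with probability tending to one. When $\epsilon\to0$ and $n\epsilon\to\infty$, Corollaries 1 and 3 also hold in that form (Appendix C).

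### 4.3. Lower Bounds

We consider randomized algorithms that know $\mathcal B$, the prior and the data. They may make $N$ draws at arguments of their choice. They may also evaluate $f_\theta(y|z)$ and its derivatives, or simulate from it, a total of $N'$ times, where $N'$ is finite but arbitrary. They have no other access to the model or the sampler.

All instances below have $p=1$ and a uniform prior. They satisfy A1–A3 with absolute constants as envelopes, and they satisfy A4⁺. Their scores are bounded by some $G\in[1,4/3]$, so $\beta=2G\delta$.

**Theorem 3** *There is an absolute constant $c>0$ such that the following hold for every such algorithm.*

*(a) Let $0\le\rho<1$, $N\ge3(1-\rho)^{-4}$ and $n\ge10^4N$. On some instance with $\beta/\sqrt\mu=\rho$,*
$$\mathbb E\|\nabla F(\hat\theta)\|^2\ge\frac{c}{(1-\rho)^2N}.$$

*(b) Let $0\le\delta\le1/50$. On some instance with $\mu\ge1/8$ and sampler error $\delta$,*
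$$\mathbb E\|\nabla F(\hat\theta)\|^2\ge c\Big\{\frac1{\max(N,n)}+\frac{\delta^2}n\Big\}.$$

*(c) Let $\rho>1$. On some instance with $\beta/\sqrt\mu\le\rho$, we have $\mathbb E\|\nabla F(\hat\theta)\|^2\ge c_\rho$, where $c_\rho>0$ depends only on $\rho$.*

*(d) Let $0<\delta\le1/2$. On some instance with $\mathcal B=[-1/4,1/4]$ and sampler error $\delta$, we have $\mathbb E\|\nabla F(\hat\theta)\|^2\ge c\,\delta^4$.*

Part (a) matches Corollary 1, including the factor $(1-\rho)^{-2}$. Part (c) shows that the threshold $\rho=1$ is exact.

Part (b), together with (a) at $\rho=0$, gives the lower bound $1/N+\delta^2/n$, up to a constant, for all $N\ge3$. Theorem 1 attains it up to the additive term $n^{-6/5}$.

Part (d) shows that the floor in Theorem 2 is optimal, even when the population log-likelihood is strictly concave.

## 5. Conclusion

For a correctly specified regular model that can be simulated, the posterior sampler only has to meet a fixed accuracy. Below the threshold, the bias changes the optimal number of draws by a factor of order $(1-\rho)^{-2}$. Without regularity, the optimal floor is $\delta^4$.

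We have not treated penalized objectives, network data or misspecified models. It remains open whether the term $n^{-6/5}$ in Corollary 1 and the factor $N^\gamma$ in Theorem 2 can be removed.

## Appendix A. Preliminary Facts

The letter $C$ denotes a constant that may change between lines, with the dependence allowed in the statement being proved. We use three standard facts.

**(F1)** For i.i.d. centered variables in a Hilbert space and $q\in\{2,4\}$, expanding the power gives $\|n^{-1}\sum_iX_i\|_{L^q}\le2n^{-1/2}\|X_1\|_{L^q}$.

**(F2)** By A3, $\int\|\nabla^jf_\theta(y)\|\,dy\le C_j$ on $\mathcal B$. Integrate Taylor's formula for $f_\theta(y)$ against a function $g$ with $\|g\|\le G$. This shows that $\theta\mapsto P_\theta g$ is smooth, that its Jacobian is $P_\theta[g\,s_\theta^T]$, and that its $j$-th derivative is bounded by $C_jG$. Taking $g=1$ gives $P_\theta s_\theta=0$, and $\nabla^2K(\theta)=P_*[s_\theta s_\theta^T]$ for $\theta\in\Theta^*$.

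**(F3)** We have $\big\|\sup_{\theta\in\mathcal B}\|(P_n-P_*)s_\theta\|\big\|_{L^4}\le Cn^{-1/2}$. Indeed, on a convex body in $\mathbb R^p$, the Sobolev norm of $W^{p,2}$ dominates the supremum norm up to a constant (Adams and Fournier, 2003, Theorem 4.12). The function $\theta\mapsto s_\theta(y)$ has Sobolev norm at most $C\ell_{p+1}(y)$, so (F1) applies.

Define
$$\Delta(\theta)^2=2\min\{\mathrm{KL}(P_*\|P_\theta),\,\mathrm{KL}(P_\theta\|P_*)\}.$$
The next lemma is a weighted form of the usual proof of Pinsker's inequality (Tsybakov, 2009, Lemma 2.5).

**Lemma 1** *If $P_\theta\|g\|^2\le B^2$ and $P_*\|g\|^2\le B^2$, then $\|(P_\theta-P_*)g\|\le B\,\Delta(\theta)$.*

*Proof.* The function $\frac23(x+2)(x\log x-x+1)-(x-1)^2$ vanishes at $x=1$ together with its derivative. Its second derivative is $\frac43(\log x+1/x-1)\ge0$, so the function is nonnegative. Hence, for densities $f_1$ and $f_2$,
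$$2\,\mathrm{KL}(f_1\|f_2)\ge\int\frac{(f_1-f_2)^2}{(f_1+2f_2)/3}.$$
Apply the Cauchy–Schwarz inequality with weight $(f_1+2f_2)/3$, taking the two densities in either order. ∎

**Lemma 2** *For $k\ge1$ and $h\in(0,1]$, there are nodes $a_1,\dots,a_H\in\mathcal B$ with $H\le Ch^{-p}$, and weights $\pi_l(\theta)$, such that for every $\theta\in\mathcal B$:*

- *$\sum_l|\pi_l(\theta)|\le C$;*
- *$\pi_l(\theta)=0$ unless $\|a_l-\theta\|\le Dh$;*
- *$\sum_l\pi_l(\theta)g(a_l)=g(\theta)$ for every polynomial $g$ of degree less than $k$.*

*The constant $C$ depends only on $\mathcal B$ and $k$.*

*Proof.* Let $\mathcal B$ contain a ball of radius $r_0$. Take as nodes the points of $\mathcal B$ on a cubic lattice of spacing $2hr_0/(k\sqrt p)$.

The set $\theta+h(\mathcal B-\theta)$ lies in $\mathcal B$, within distance $Dh$ of $\theta$. It contains a cube of side $2hr_0/\sqrt p$, and hence a $k\times\dots\times k$ block of nodes. Use the tensor-product Lagrange weights of this block, evaluated at $\theta$. Each weight is a product of $p(k-1)$ factors, each at most $Dk\sqrt p/(2r_0)$ in absolute value. ∎

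By Taylor's theorem, these weights reproduce a smooth function $g$ with error at most $Ch^k\sup\|\nabla^kg\|$.

## Appendix B. Proof of Theorem 2

We have $H\le CN^{\gamma/4}$ and $h^k\le N^{-1/2}$. If $M=0$, then $N\le C$ and the claim follows from A3. Otherwise $M\ge N/\{2H(H+1)\}$.

**Step 1: estimation error.** Define

$$\eta=\frac{1+G}{\sqrt N}+\max_{j\ge1,\,l\ge0}\big\|\hat u_{jl}-\mathbb E[\hat u_{jl}\mid\text{data}]\big\|+\sup_\theta\|(P_n-P_*)s_\theta\|+\max_j\|(P_n-P_*)b_{a_j}\| .$$

Bound the $q$-th power of each maximum by the sum of the $q$-th powers. For $q\in\{2,4\}$, (F1) and (F3) then give

$$\|\eta\|_{L^q}\le C\Big\{(1+G)N^{-(1-\gamma)/2}+n^{-1/2}+\beta_q\sqrt{H/n}\Big\}, \tag{3}$$

where $\beta_q=\sup_\theta(P_*\|b_\theta\|^q)^{1/q}$. Here $\beta_2\le\beta$ and $\beta_4\le G+C$.

Let $\Psi_0(\theta)=\max_j\|(P_\theta-P_*)u_{a_j}\|$. The conditional mean of $\hat u_{jl}$ is $P_{a_l}u_{a_j}$ for $l\ge1$, and $P_nu_{a_j}$ for $l=0$. By (F2) and Lemma 2, $\sup_\theta|\Psi-\Psi_0|\le C\eta$.

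The net contains a point within $N^{-1/2}$ of $\theta^*$, and at that point $\Psi_0\le CGN^{-1/2}$. Hence $\Psi_0(\hat\theta)\le C\eta$. Write $\Delta=\Delta(\hat\theta)$. Since $s_{a_j}=u_{a_j}-b_{a_j}$, inequality (1) and Lemma 1 give

$$\|(P_{\hat\theta}-P_*)s_{a_j}\|\le C\eta+\beta\Delta\qquad\text{for every }j. \tag{4}$$

**Step 2: from scores to divergence.** Put $\Gamma=\sup_{\theta\in\mathcal B}\|(P_{\hat\theta}-P_*)s_\theta\|$. Interpolating $s_\theta(y)$ from the nodes has error at most $Ch^k\ell_{k+1}(y)$. So (4) gives $\Gamma\le C(\eta+\beta\Delta)$.

Let $\mathcal J=K(\hat\theta)+\mathrm{KL}(P_{\hat\theta}\|P_*)$. For any $\theta^\dagger\in\Theta^*$, integrating the score along the segment from $\theta^\dagger$ to $\hat\theta$ gives

$$\mathcal J=(P_{\hat\theta}-P_*)\log\frac{f_{\hat\theta}}{f_{\theta^\dagger}}\le\|\hat\theta-\theta^\dagger\|\,\Gamma . \tag{5}$$

Therefore $\Delta^2\le\mathcal J\le C(\eta+\beta\Delta)$. Solving for $\Delta$ gives $\Delta\le C(\sqrt\eta+\beta)$, and so $\Gamma\le C(\eta+\beta^2)$.

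**Step 3: conclusion.** We have $K(\hat\theta)\le D\Gamma$. Also $\nabla K(\hat\theta)=(P_{\hat\theta}-P_*)s_{\hat\theta}$ and $\|\nabla F-\nabla K\|\le\eta$. Thus

$$\|\nabla F(\hat\theta)\|+K(\hat\theta)\le C(\eta+\beta^2). \tag{6}$$

Since $N\le n^2$, we have $H\le C\sqrt n$, and hence $\beta^2H/n\le C(\beta^4+1/n)$. Squaring (6) and applying (3) with $q=2$ proves the theorem. Corollary 3 follows with $\beta=2G\delta$. ∎

## Appendix C. Proof of Theorem 1

Put $\nu=\min(N,n)$ and $\omega=\nu^{-3/10}$. Since $\|\nabla F\|\le P_n\ell_1$ on $\mathcal B$, enlarging $C$ covers bounded $\nu$. We therefore assume that $\nu$ is large. In particular, $m\le n/2$ and $M\ge N/4$.

**Lemma 3** *With either option, $d=\operatorname{dist}(a,\Theta^*)$ satisfies $\|d\|_{L^4}\le C\omega$.*

*Proof for Option I.* Let $e_t=\theta_t-\theta^*$ and $d_t=\|e_t\|$. Strong convexity gives
$$\langle\nabla K(\theta_t),e_t\rangle\ge K(\theta_t)+\tfrac\mu2d_t^2\ge\mu d_t^2 .$$
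By Lemma 1, the bias term in (2) changes this inner product by at most
$$\beta\sqrt{2K(\theta_t)}\,d_t\le\rho\big\{K(\theta_t)+\tfrac\mu2d_t^2\big\}.$$
Since $y_t$ is independent of $\theta_t$, we obtain
$$\mathbb E[\langle v_t,e_t\rangle\mid\theta_t]\ge(1-\rho)\mu d_t^2\ge\lambda d_t^2. \tag{7}$$

Set $V=4G^2/\lambda^2$. Because $\|v_t\|\le2G$, inequality (7) implies $d_t^2\le V$. Moreover,
$$d_{t+1}^2\le d_t^2-\frac{2\langle v_t,e_t\rangle}{\lambda t}+\frac V{t^2}. \tag{8}$$
Taking expectations gives $\mathbb Ed_{t+1}^2\le(1-2/t)\mathbb Ed_t^2+V/t^2$. By induction, $\mathbb Ed_{t+1}^2\le V/t$.

Now square (8) and use (7) again. For $t\ge2$,
$$\mathbb Ed_{t+1}^4\le\Big(1-\frac4t\Big)\mathbb Ed_t^4+\frac{10V}{t^2}\mathbb Ed_t^2+\frac{2V^2}{t^4}\le\Big(1-\frac4t\Big)\mathbb Ed_t^4+\frac{22V^2}{t^3}.$$
The bound $\mathbb Ed_t^4\le22V^2/t^2$ holds for $t\le4$ because $d_t^2\le V$. It extends to all $t$ because $(t-3)(t+1)^2\le t^3$. Hence $\|d\|_{L^4}\le Cm^{-1/2}\le C\omega$.

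*Proof for Option II.* Use the notation of Appendix B, with $a$ in place of $\hat\theta$ and $m$ in place of both $n$ and $N$. Every $\theta\in\mathcal B$ has a node $a_j$ within distance $Dh$. Apply Lemma 1 to $s_\theta-s_{a_j}$ and combine it with (4). For large $m$ this gives
$$\Gamma\le C\eta+(\beta+Ch)\Delta\le C\eta+\tfrac{1+\rho}2\sqrt\mu\,\Delta .$$
By A4,
$$\mathcal J\ge\tfrac\mu2d^2+\tfrac12\Delta^2\ge\sqrt\mu\,d\,\Delta .$$
Apply (5) with the point of $\Theta^*$ nearest to $a$. This gives $\mathcal J\le Cd\eta+\frac{1+\rho}2\mathcal J$, and therefore $d\le C\eta$. Finally, (3) with $\gamma=1/10$ gives $\|\eta\|_{L^4}\le Cm^{-9/20}\le C\omega$. ∎

We now analyze the refinement. Let $\theta^\dagger$ be a point of $\Theta^*$ nearest to $a$. Write $s=s_{\theta^\dagger}$ and $I=P_*[ss^T]$. By (F2) and A4, $I\succeq\mu\,\mathrm{Id}$. Let $P'$ be the empirical law of $y_{m+1},\dots,y_n$, which is independent of the pilot.

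**Step 1: the Jacobian.** Define
$$A=P_*[b_as^T]I^{-1},\qquad J_0=(\mathrm{Id}+A)I .$$
For unit vectors $x$ and $x'$, the Cauchy–Schwarz inequality gives
$$|x^TAx'|\le\beta\,(x'^TI^{-1}x')^{1/2}\le\rho .$$
Thus $\|(\mathrm{Id}+A)^{-1}\|\le1/(1-\rho)$ and $\|J_0^{-1}\|\le1/\lambda_0$, where $\lambda_0=(1-\rho)\mu$.

Also, $As$ is the orthogonal projection of $b_a$ onto the linear functions of $s$ in $L^2(P_*)$. Hence
$$P_*\|b_a-As\|^2\le\beta^2. \tag{9}$$

Given $a$ and $y_j'$, the draw $U_j'$ is independent of $z_j'$, and $z_j'$ follows the exact posterior. So $\mathbb E[\hat J\mid a]=P_a[u_as_a^T]$. By (F2), this matrix is within $Cd$ of $P_*[u_as^T]$. In turn,
$$P_*[u_as^T]-J_0=P_*[(s_a-s)s^T]=O(d). \tag{10}$$
Together with (F1) and Lemma 3, this gives $\|\hat J-J_0\|_{L^4}\le C\omega$.

**Step 2: the gradient estimate.** Write $\hat g=(P'-P_a)u_a+\xi$. Given the data and the pilot, $\xi$ is centered and has second moment at most $2G^2/M$. By (F1), (F2) and Lemma 3, $\|\hat g\|_{L^4}\le C\omega$.

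By (F2) and (10),
$$(P_*-P_a)u_a=J_0(\theta^\dagger-a)+O(d^2).$$
Also,
$$(P'-P_*)u_a=P's+(P'-P_*)b_a+(P'-P_*)(s_a-s).$$
Given the pilot, the last term has $L^2$ norm at most $Cd/\sqrt n$. Therefore
$$\hat g=J_0(\theta^\dagger-a)+P's+(P'-P_*)b_a+\xi+R_1,\qquad\|R_1\|_{L^2}\le C\omega^2. \tag{11}$$

**Step 3: the Newton step.** Let $r$ be the distance from $\Theta^*$ to the boundary of $\mathcal B$. Let $\mathcal E$ be the event that
$$\|\hat J-J_0\|\le\lambda_0/2,\qquad d+2\|\hat g\|/\lambda_0\le r,\qquad P_n\ell_3\le P_*\ell_3+1 .$$
Markov's inequality for fourth moments gives $\Pr(\mathcal E^c)\le C\omega^4$.

On $\mathcal E$, we have $\|\hat J^{-1}\|\le2/\lambda_0$ and the projection is inactive. Thus $e=\hat\theta-\theta^\dagger$ satisfies $\|e\mathbf 1_{\mathcal E}\|_{L^4}\le C\omega$. Moreover, $\|(\hat J^{-1}-J_0^{-1})\hat g\|\le C\|\hat J-J_0\|\|\hat g\|$ on $\mathcal E$. With (11), this yields
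$$e=J_0^{-1}\{P's+(P'-P_*)b_a+\xi\}+R_2,\qquad\|R_2\mathbf 1_{\mathcal E}\|_{L^2}\le C\omega^2. \tag{12}$$

**Step 4: the gradient at the output.** On $\mathcal E$, Taylor's theorem gives
$$\|\nabla F(\hat\theta)+P_ns-Ie\|\le C\|e\|^2+\|\nabla^2F(\theta^\dagger)-I\|\,\|e\| .$$
Apply (F1) at each of the finitely many points of $\Theta^*$. This gives $\|\nabla^2F(\theta^\dagger)-I\|_{L^4}\le Cn^{-1/2}$.

The vector $P_ns-P's$ equals $m/n$ times the difference between the averages of $s$ over the two parts of the sample. The same argument therefore gives $\|P_ns-P's\|_{L^2}\le C\sqrt m/n\le C\omega^2$.

Substitute (12), and use $IJ_0^{-1}=(\mathrm{Id}+A)^{-1}$ and $P_*s=0$. We obtain
$$\nabla F(\hat\theta)=W+R_3,\qquad W=(\mathrm{Id}+A)^{-1}\{(P'-P_*)(b_a-As)+\xi\}, \tag{13}$$
with $\|R_3\mathbf 1_{\mathcal E}\|_{L^2}\le C\omega^2$.

The two terms in braces are uncorrelated. By (9),
$$\mathbb E\|W\|^2\le\frac1{(1-\rho)^2}\Big(\frac{\beta^2}{n-m}+\frac{2G^2}M\Big)\le\frac1{(1-\rho)^2}\Big(\frac{\beta^2}n+\frac{4G^2}N\Big)+\frac{Cm}{\nu^2},$$
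and $m/\nu^2\le\omega^4$.

Finally, $\|\nabla F(\hat\theta)\|\le P_*\ell_1+|(P_n-P_*)\ell_1|$. Hence
$$\|\nabla F(\hat\theta)\mathbf 1_{\mathcal E^c}\|_{L^2}\le C\Pr(\mathcal E^c)^{1/2}+Cn^{-1/2}\Pr(\mathcal E^c)^{1/4}\le C\omega^2 .$$
Adding the contributions of $\mathcal E$ and $\mathcal E^c$ proves Theorem 1. ∎

**Proofs of the corollaries.** Corollary 1 follows by substitution.

For Corollary 2, multiply (12) by $\sqrt n$. We have $\|A\|\le\rho\to0$ and $\Pr(\mathcal E)\to1$. The terms involving $b_a$, $\xi$ and $R_2$ have $L^2$ norms $O(\beta)$, $O(\sqrt{n/N})$ and $O(n^{-1/10})$, respectively. The central limit theorem for $P's$ gives the result.

For the conditional statements, let $\epsilon\to0$ and $n\epsilon\to\infty$. In (13), the bound on the second moment of $\xi$ holds for every data set. All other contributions have second moment $o(\epsilon)$, so Markov's inequality makes their conditional second moments $o(\epsilon)$ with probability tending to one.

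The same argument applies to (6). The first two terms of $\eta$ obey their bounds for every data set. The last two have second moment $O(1/n+\beta^2/\sqrt n)$, which is $o(\epsilon)$ when $\beta^4=O(\epsilon)$. ∎

## Appendix D. Proof of Theorem 3

**The models.** Let $\mathcal B=[-\tau,\tau]$ with $\tau\le1/4$. Fix rational numbers $\alpha_0,\kappa\ge0$ with $\alpha_0+\kappa\le3/4$, and a real number $\kappa'\in[0,\kappa]$.

A response is a pair $y=(x,v)$, consisting of a label $x\in\{1,\dots,L_1\}$ and a sign $v$. Give each label an independent uniform sign $\sigma(x)$, and put $\alpha(x)=\alpha_0+\kappa\sigma(x)$.

The prior is uniform on $L_1L_2$ points. Assign to each point $z$ a label $X(z)$ and a sign $T(z)$. The assignment is uniformly random, subject to exactly $L_2(1+w\alpha(x))/2$ points receiving each pair $(x,w)$. We take $L_2$ such that these numbers are integers. Define
$$f_\theta(x,v|z)=\mathbf 1\{x=X(z)\}\,\frac{1+\theta vT(z)}2,\qquad\text{so that}\qquad f_\theta(x,v)=\frac{1+\theta v\alpha(x)}{2L_1}.$$

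Direct differentiation shows that A1–A3 and A4⁺ hold for $|\theta^*|\le\tau/2$, with
$$G=\frac1{1-\tau},\qquad\sqrt\mu=\frac{|\alpha_0-\kappa|}{1+\tau}.$$
All parameter choices below have $\alpha_0\ne\kappa$.

The exact posterior first picks a sign $w$ with mean $\phi(\alpha(x),\theta v)$, where
$$\phi(\alpha,t)=\frac{\alpha+t}{1+\alpha t}.$$
It then picks a uniform point among those assigned to $(x,w)$. Our sampler does the same with $\alpha_0+\kappa'\sigma(x)$ in place of $\alpha(x)$. Since $0\le\partial_\alpha\phi\le(1+\tau)/(1-\tau)\le5/3$, its total variation error is at most
$$\delta_0=\frac{\kappa-\kappa'}2\cdot\frac{1+\tau}{1-\tau}\le\frac56(\kappa-\kappa'). \tag{14}$$

**Reduction to an ideal experiment.** We strengthen the algorithm by revealing $(X(z),T(z))$ whenever it evaluates or simulates at $z$, or receives $z$ from the sampler. At most $L_0=n+N+N'$ points and labels are ever involved. Call the following events *collisions*:

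- two observations share a label;
- a query at an unrevealed point returns a label that was already seen or used;
- the sampler returns a point that was already revealed.

Given $\sigma$ and the history, the assignment of the unrevealed points is uniform over all completions. Each class $(x,w)$ has at least $L_2/8$ points. Hence a collision occurs with probability $O(L_0^2/L_1+L_0^2/L_2)$.

The experiment can therefore be coupled, outside an event of this probability, with the following *ideal experiment*:

- The observed labels $x_1,\dots,x_n$ are distinct.
- A query at an unrevealed point returns a uniform unused label $x$, and a sign with mean $\alpha(x)$.
- A draw returns the sign $w$ described above, and a uniform unrevealed point.

Since $|F'|\le G$, the difference between the two risks tends to zero as $L_1,L_2\to\infty$. It suffices to bound the Bayes risk in the ideal experiment. Averaging then gives a fixed instance with at least half that risk.

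Write $\sigma_i=\sigma(x_i)$. In the ideal experiment, the only replies that depend on $\sigma_i$ are the signs returned by draws at the label $x_i$. Each such reply involves one $\sigma_i$. So, given $\theta^*$ and the history, the $\sigma_i$ remain independent.

When $\alpha_0=0$, put $\chi_i=v_i\sigma_i$. Given $\theta^*$, the $\chi_i$ are i.i.d. signs with mean $\kappa\theta^*$. The $v_i$ are uniform and independent of $(\theta^*,\chi_1,\dots,\chi_n)$. With $\bar\chi$ denoting the average of the $\chi_i$,
$$|F'(\theta)|=\frac{\kappa|\kappa\theta-\bar\chi|}{1-\kappa^2\theta^2}\ge\kappa|\kappa\theta-\bar\chi| . \tag{15}$$
Also, taking $\delta=\delta_0$ in (14),
$$\frac\beta{\sqrt\mu}=\frac{\kappa-\kappa'}\kappa\Big(\frac{1+\tau}{1-\tau}\Big)^2. \tag{16}$$

**Parts (c) and (d).** Take $\alpha_0=\kappa'=0$, and let $\theta^*=\pm\tau/2$ with equal probability. Everything the algorithm sees is then independent of $(\theta^*,\bar\chi)$. By (15),
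$$\mathbb EF'(\hat\theta)^2\ge\kappa^2\operatorname{Var}(\bar\chi)\ge\kappa^4\tau^2/4 .$$
For (c), take $\kappa=1/2$ and choose $\tau>0$ so that (16) is at most $\rho$. For (d), take $\tau=1/4$ and a rational $\kappa\in[\delta,6\delta/5]$.

**Part (a).** Take $\alpha_0=0$, $\kappa=1/2$ and $\tau=(1-\rho)/4$. Choose $\kappa'$ so that (16) equals $\rho$. Since $\{(1-\tau)/(1+\tau)\}^2\ge1-4\tau$, we have $\kappa'\le1-\rho$.

Let $\theta^*$ be $0$ or $\vartheta$ with equal probability, where
$$\vartheta=\frac1{5(1-\rho)\sqrt N}.$$
The condition on $N$ ensures that $\vartheta\le\tau/2$.

Fix a history. Under the two hypotheses, the posterior log-odds of $\chi_i$ differ by $2\operatorname{artanh}(\kappa\vartheta)$, because the likelihood factors from past draws are the same. The posterior probabilities therefore differ by at most $\kappa\vartheta$.

Flipping $\sigma_i$ changes $\Pr(w=1)$ by at most $\frac53\kappa'$. So the two predictive probabilities for the next draw at $x_i$ differ by at most $\frac56(1-\rho)\vartheta$. Both lie in $[1/6,5/6]$, because $\phi(1/2,1/4)=2/3$.

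Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, each such draw contributes at most $5(1-\rho)^2\vartheta^2=1/(5N)$. The data and all other replies contribute zero. By the chain rule and Pinsker's inequality, the two transcripts are within total variation distance $1/3$.

Since $\hat\theta^2+(\hat\theta-\vartheta)^2\ge\vartheta^2/2$, it follows that $\mathbb E(\hat\theta-\theta^*)^2\ge\vartheta^2/6$. Now use (15) and $\mathbb E(\bar\chi-\kappa\theta^*)^2\le1/n$. For $n\ge10^4N$,
$$\|F'(\hat\theta)\|_{L^2}\ge\frac\vartheta{4\sqrt6}-\frac1{2\sqrt n}\ge\frac1{70(1-\rho)\sqrt N}.$$

**Part (b).** Take $\alpha_0=1/2$, $\tau=1/4$ and $\theta^*=0$. Put $\kappa_0=\min\{1/40,\sqrt{n/(20N)}\}$. Choose rational numbers with
$$\kappa'\in[\kappa_0/2,\kappa_0],\qquad\kappa-\kappa'\in[\delta,6\delta/5].$$
Then $\kappa\le1/20$ and $\mu\ge1/8$. By (14), the sampler has error at most $\delta$.

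Let $m_i$ be the conditional mean of $\sigma_i$ given the history. It is a martingale starting at zero. Because $w$ is binary, a draw at $x_i$ raises $m_i^2$, in conditional expectation, by $\operatorname{Cov}(\sigma_i,w)^2/\operatorname{Var}(w)$.

The covariance is at most $\frac53\kappa'$ in absolute value. The variance is at least $1-\phi(3/4,1/4)^2>0.29$. Hence the increase is at most $10\kappa'^2$. At the end of the run,
$$\sum_i\mathbb Em_i^2\le10N\kappa'^2\le n/2 .$$

Now
$$F'(\hat\theta)=-\frac1n\sum_i\frac{v_i\alpha(x_i)}{1+\hat\theta v_i\alpha(x_i)}.$$
Flipping $\sigma_i$ changes the $i$-th summand by at least $2\kappa(4/5)^2\ge\kappa$. The $\sigma_i$ are conditionally independent given the final history, so
$$\mathbb EF'(\hat\theta)^2\ge\frac{\kappa^2}{4n^2}\sum_i\mathbb E(1-m_i^2)\ge\frac{\kappa^2}{8n}\ge\frac{\kappa_0^2/4+\delta^2}{8n}.$$
This is at least a constant multiple of $1/\max(N,n)+\delta^2/n$. ∎
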